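# Universal Approximation of a Mapping and Its Derivatives: A Short Proof Using a Positive Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We give a short proof of the theorem of Hornik, Stinchcombe, and White that networks with one hidden layer can approximate a function together with its derivatives. The proof rests on one observation: the square of an average of hidden units, integrated over a common bias, is again a linear mixture of hidden units. This turns any nonzero integrable activation function into an explicit nonnegative kernel, and a telescoping identity shows that the kernel is integrable. Convolving the target with the kernel and taking a Riemann sum gives the network. No Fourier analysis, duality, or polynomial approximation is used.*

**Keywords**—Feedforward networks, Approximation, Derivatives, Positive kernel, Sobolev space.

## 1. INTRODUCTION

That a single feedforward network can approximate both a mapping $f:\mathbb R^r\to\mathbb R$ and its derivatives was proved by Hornik, Stinchcombe, and White (1990) (HSW). Their result was extended by Hornik (1991) (bounded nonconstant activation functions) and by Ito (1993), Li (1996), and Pinkus (1999) (nonpolynomial activation functions). For an activation function $G$, the networks in question compute the functions in

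$$\Sigma(G)\equiv\Big\{x\mapsto\sum_{j=1}^q\beta_j\,G(w_j\cdot x+\tau_j)\ :\ q\in\mathbb N,\ w_j\in\mathbb R^r,\ \beta_j,\tau_j\in\mathbb R\Big\}.$$

The standard proofs obtain this result from another theorem of completeness. HSW start from Fourier inversion, in the form given by Irie and Miyake (1988). Hornik (1991) and Neufeld and Schmocker (2024) combine the Hahn–Banach theorem with Fourier analysis. The simplest proof known to us is that of Pinkus (1999, Theorem 4.1), which builds on Leshno, Lin, Pinkus, and Schocken (1993). It smooths $G$, differentiates with respect to the weights to produce monomials, and then invokes the denseness of polynomials in $C^m$. Other elementary arguments need a smooth activation function (Attali & Pagès, 1997), or use several hidden layers and do not treat derivatives (Monico, 2024; Sung, 2026).

We prove the theorem of HSW directly, by building an approximate identity out of hidden units. The obstacle is that a hidden unit is constant along hyperplanes. A mixture of units can be made integrable by cancellation, but one must then show that its integral has not cancelled too. Taking a square would settle this, and squares are available because

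$$\int_{\mathbb R}H(t+a\cdot x)\,H(t+b\cdot x)\,dt=\int_{\mathbb R}H(t)\,H\big(t+(a-b)\cdot x\big)\,dt. \tag{1}$$

The left side contains a product of two units. The right side is a linear mixture of single units, with output weights $H(t)$.

Convolution with a kernel made of ridge functions is due to Xu, Light, and Cheney (1993), whose kernels are averages over spheres; see also van Nuland (2024). Squaring a kernel to make it positive and integrable is the device behind the kernel of Fejér (1904). The resulting formula is related to the ridgelet representations of Murata (1996) and Candès (1999). From HSW we take the ideas of differencing the activation function and of passing to Riemann sums. What is new, to our knowledge, is the use of (1) and a telescoping estimate to obtain a kernel from every nonzero integrable $G$, in every dimension, by calculus alone.

Section 2 fixes notation and Section 3 states the results. Section 4 displays the network and compares our argument with earlier ones, and Section 5 concludes. All proofs are in the Mathematical Appendix. They use no result from the papers cited above.

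## 2. BACKGROUND ON FUNCTION SPACES

Throughout, $m\ge0$ is an integer, $U\subset\mathbb R^r$ is open, and $\|\cdot\|_p$ is the $L_p$ norm for Lebesgue measure $\lambda$. The space $C^m(U)$ consists of the functions whose partial derivatives $D^\alpha f$, $|\alpha|\le m$, exist and are continuous on $U$. For compact $K\subset U$, put

$$\|f\|_{m,K}\equiv\max_{|\alpha|\le m}\ \sup_{x\in K}|D^\alpha f(x)|.$$

**DEFINITION 2.1.** *We call $\Sigma(G)$ $m$-uniformly dense on compacta in a set $S\subset C^m(U)$ if $\inf_{g\in\Sigma(G)}\|f-g\|_{m,K}=0$ for all $f\in S$ and all compact $K\subset U$.* □

We also use the Sobolev spaces of HSW. For $1\le p<\infty$ and a Borel measure $\mu$, let

$$\|f\|_{m,p,U,\mu}\equiv\Big(\sum_{|\alpha|\le m}\int_U|D^\alpha f|^p\,d\mu\Big)^{1/p}.$$

The functions in $C^m(U)$ for which this is finite form $S_p^m(U,\mu)$. Taking $\mu=\lambda$ and admitting weak derivatives gives $W_p^m(U)$. Finally, $S_p^m(\mathrm{loc})$ is $C^m(\mathbb R^r)$ with the metric $\sum_{k\ge1}2^{-k}\min(\|f-g\|_{m,p,U_k,\lambda},1)$, where $U_k=(-k,k)^r$.

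For continuous $u:\mathbb R\to\mathbb R$ and $h\in\mathbb R$, define the difference and the moving average

$$\Delta u(t)\equiv u(t+1)-u(t),\qquad A_hu(t)\equiv\int_0^1u(t+sh)\,ds.$$

These operators commute and preserve continuity. For $p=1,2$,

$$\|\Delta u\|_p\le2\|u\|_p,\qquad\|A_hu\|_p\le\|u\|_p. \tag{2}$$

The first bound is the triangle inequality. The second follows by integrating $|A_hu(t)|^p\le\int_0^1|u(t+sh)|^p\,ds$ over $t$. Also, since an integrable periodic function must vanish,

$$u\text{ integrable and }u\not\equiv0\quad\Longrightarrow\quad\Delta u\text{ integrable and }\Delta u\not\equiv0. \tag{3}$$

## 3. MAIN RESULTS

**THEOREM 3.1.** *Suppose that $G\in C^m(\mathbb R)$ is integrable and not identically zero. Then $\Sigma(G)$ is $m$-uniformly dense on compacta in $C^m(U)$, for every open $U\subset\mathbb R^r$.* □

This contains Theorem 3.1 of HSW, which assumes in addition that $DG,\dots,D^mG$ are integrable, and takes the target to be a rapidly decreasing $C^\infty$ function on $\mathbb R^r$.

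The substance of the proof is the following lemma, in which $Q\equiv[0,1]^r$.

**LEMMA 3.2.** *Let $G$ be continuous, integrable, and not identically zero. Then $H\equiv\Delta^rA_1G$ is continuous, bounded, and integrable, and the function*

$$\Phi(x)\equiv\int_Q\int_Q\int_{\mathbb R}H(t)\,H\big(t+(a-b)\cdot x\big)\,dt\,da\,db \tag{4}$$

*satisfies $\Phi\ge0$ and $0<\int_{\mathbb R^r}\Phi\,d\lambda<\infty$.* □

The mechanism is as follows. Averaging over the weight $a_i$ averages $H$ over a window of length $|x_i|$. A difference telescopes over that window, which gains a factor $1/|x_i|$, and $H$ contains one difference for each coordinate. By (1), $\Phi$ is the integrated square of the average. It is therefore nonnegative and decays at least like $1/x_i^2$ in each coordinate.

Sigmoids are not integrable. To include them, HSW introduced the following class.

**DEFINITION 3.3.** *For an integer $l\ge0$, a function $G\in C^l(\mathbb R)$ is called $l$-finite when $D^lG$ is integrable and not identically zero.* □

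The logistic function and the hyperbolic tangent are $l$-finite for every $l\ge1$.

**COROLLARY 3.4.** *The conclusion of Theorem 3.1 holds for every $l$-finite $G$ and every $m\le l$.* □

This includes Corollaries 3.4 and 3.5 of HSW, since their target spaces are subsets of $C^m(\mathbb R^r)$ and $C^m(U)$. Their Corollaries 3.6–3.8 are the three parts of the next statement.

**COROLLARY 3.5.** *Let $G$ be $l$-finite, $m\le l$, and $1\le p<\infty$. Then $\Sigma(G)$ is a dense subset of*

*(a) $S_p^m(\mathbb R^r,\mu)$, if $\mu$ is finite and has compact support;*

*(b) $S_p^m(\mathrm{loc})$;*

*(c) $W_p^m(U)$ (after restriction to $U$), if $U$ is bounded and the restrictions of compactly supported $C^\infty$ functions on $\mathbb R^r$ are dense in $W_p^m(U)$.* □

## 4. NETWORK IMPLEMENTATION AND SOME REMARKS ON OTHER PROOFS

The proof gives the network explicitly. Suppose that $f\in C^m(\mathbb R^r)$ vanishes outside a compact cube $Y$, and let $c=\int\Phi\,d\lambda$. Choose $n$ large, then $M$ large, and then a fine grid of points $(y_j,a_j,b_j,s_j,t_j)$ in $Y\times Q\times Q\times[0,1]\times[-M,M]$, with cells of volume $v$. The network is

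$$g(x)=\frac{n^rv}{c}\sum_j\sum_{k=0}^r(-1)^{r-k}\binom rk f(y_j)\,H(t_j)\;G\big(k+s_j+t_j+n(a_j-b_j)\cdot(x-y_j)\big).$$

Although $g$ approximates the derivatives of $f$, its weights involve only values of $f$. We make no claim that the number of units is economical.

The table lists what each proof needs beyond basic facts about integrals.

| Proof | Theorems quoted | Further steps |
|---|---|---|
| HSW | Fourier inversion; Fourier uniqueness; rapid decay of $\hat f$ | Integral representation of each derivative; truncation of weights and biases; Riemann sums; mollification to reach $C^m$ targets |
| Hornik (1991) | Hahn–Banach; Riesz representation; Fourier uniqueness | Mollification of an annihilating functional; proof that it vanishes |
| Pinkus (1999) | Denseness of polynomials in $C^m$ | Reduction to ridge polynomials; mollification of $G$; Riemann sums; a nonvanishing derivative of every order; difference quotients of every order in the weights |
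| This paper | None | Lemma 3.2; one truncated convolution; one Riemann sum |

The polynomial proof already contains counterparts of our two routine steps. It needs an approximate identity to see that mollifications of $G$ have nonvanishing derivatives, and Riemann sums to approximate those mollifications by networks. Everything else in it, including the Weierstrass theorem for derivatives, is replaced here by Lemma 3.2. The proofs of Hornik and Pinkus do cover activation functions outside the class of HSW, such as $\sin t$, which we do not treat.

Fourier analysis, though not used in the proof, shows how $\Phi$ relates to earlier work. With $\hat H(\xi)=\int e^{-2\pi i\xi t}H(t)\,dt$, Plancherel's theorem gives

$$\Phi(x)=\int_{\mathbb R}|\hat H(\xi)|^2\prod_{i=1}^r\Big(\frac{\sin\pi\xi x_i}{\pi\xi x_i}\Big)^2d\xi,\qquad c=\int_{\mathbb R}\frac{|\hat H(\xi)|^2}{|\xi|^r}\,d\xi.$$

Thus $\Phi$ is a mixture of Fejér kernels, and $c$ is, up to normalization, the admissibility constant of ridgelet analysis (Murata, 1996; Candès, 1999; Sonoda & Murata, 2017). In that theory, reconstruction is derived from Fourier or Radon inversion. Positivity lets us dispense with both.

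## 5. SUMMARY AND CONCLUDING REMARKS

Differencing an integrable activation function, averaging over the weights, and squaring produces a nonnegative integrable kernel that is still a mixture of hidden units. The theorem of HSW and its corollaries follow by convolution. The kernel does not depend on $m$, and convolution commutes with differentiation. This explains why one set of weights serves for a mapping and all its derivatives up to order $m$.

## REFERENCES

Attali, J.-G., & Pagès, G. (1997). Approximations of functions by a multilayer perceptron: A new approach. *Neural Networks*, **10**, 1069–1081.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Applied and Computational Harmonic Analysis*, **6**, 197–218.

Fejér, L. (1904). Untersuchungen über Fouriersche Reihen. *Mathematische Annalen*, **58**, 51–69.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

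Hornik, K., Stinchcombe, M., & White, H. (1990). Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks. *Neural Networks*, **3**, 551–560.

Irie, B., & Miyake, S. (1988). Capabilities of three-layered perceptrons. In *Proceedings of the 1988 IEEE International Conference on Neural Networks* (pp. I:641–648). New York: IEEE Press.

Ito, Y. (1993). Approximations of differentiable functions and their derivatives on compact sets by neural networks. *Mathematical Scientist*, **18**, 11–19.

Leshno, M., Lin, V. Ya., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, **6**, 861–867.

Li, X. (1996). Simultaneous approximations of multivariate functions and their derivatives by neural networks with one hidden layer. *Neurocomputing*, **12**, 327–343.

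Monico, C. (2024). An elementary proof of a universal approximation theorem. arXiv:2406.10002.

Murata, N. (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks*, **9**, 947–956.

Neufeld, A., & Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica*, **8**, 143–195.

Sonoda, S., & Murata, N. (2017). Neural network with unbounded activation functions is universal approximator. *Applied and Computational Harmonic Analysis*, **43**, 233–268.

Sung, C. (2026). Geometric separation and constructive universal approximation with two hidden layers. arXiv:2602.12482.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks*, **173**, 106181.

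Xu, Y., Light, W. A., & Cheney, E. W. (1993). Constructive methods of approximation by ridge functions and radial functions. *Numerical Algorithms*, **4**, 205–223.

## MATHEMATICAL APPENDIX

**Proof of Lemma 3.2.** The function $A_1G$ is continuous, integrable, and bounded by $\|G\|_1$, hence square integrable. So $H$ is also continuous, integrable, and bounded. Therefore (4) converges absolutely, and $\Phi$ is continuous by dominated convergence. By (1) and Fubini's theorem,

$$\Phi(x)=\int_{\mathbb R}\Big(\int_QH(t+a\cdot x)\,da\Big)^2dt=\big\|(A_{x_1}\Delta)\cdots(A_{x_r}\Delta)\,A_1G\big\|_2^2\ \ge\ 0. \tag{5}$$

By (3), $DH=\Delta^{r+1}G\not\equiv0$. Hence $\Phi(0)=\|H\|_2^2>0$, and so $\int\Phi\,d\lambda>0$.

For continuous $u$ we have the telescoping identity

$$h\,A_h\Delta u(t)=A_1u(t+h)-A_1u(t),$$

since both sides equal $P(t+h+1)-P(t+h)-P(t+1)+P(t)$, where $P$ is a primitive of $u$. By (2), the right side has $L_2$ norm at most $2\|u\|_2$, and so does $A_h\Delta u$. Thus

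$$\|A_h\Delta u\|_2\le\frac{2\,\|u\|_2}{\max(1,|h|)}.$$

Applying this $r$ times in (5) gives

$$\Phi(x)\le\|A_1G\|_2^2\,\prod_{i=1}^r\frac4{\max(1,x_i^2)},$$

which is integrable over $\mathbb R^r$. □

**Proof of Theorem 3.1.** Fix $f\in C^m(U)$, a compact $K\subset U$, and $\varepsilon>0$. Multiply $f$ by a smooth function that equals $1$ near $K$ and has compact support in $U$. We may then assume that $f\in C^m(\mathbb R^r)$ and that $f$ vanishes outside a compact cube $Y$. Take $H$ and $\Phi$ from Lemma 3.2, and put $c=\int\Phi\,d\lambda$.

*Step 1: Convolution.* Let $\Phi_M$ be the integral (4) with $t$ restricted to $[-M,M]$. It is bounded, and

$$\|\Phi-\Phi_M\|_\infty\le\|H\|_\infty\int_{|t|>M}|H(t)|\,dt\to0\qquad(M\to\infty).$$

Define

$$F(x)\equiv\frac1c\int_{\mathbb R^r}f(x-z/n)\,\Phi_M(z)\,dz,\qquad\omega(z)\equiv\|f(\cdot-z)-f\|_{m,K}.$$

The function $\omega$ is bounded and continuous, with $\omega(0)=0$. Differentiating under the integral sign and writing $\Phi_M=\Phi+(\Phi_M-\Phi)$, we obtain

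$$\|F-f\|_{m,K}\le\frac1c\int_{\mathbb R^r}\omega(z/n)\,\Phi(z)\,dz+\frac{n^r}c\,\|\Phi-\Phi_M\|_\infty\max_{|\alpha|\le m}\|D^\alpha f\|_1.$$

By dominated convergence we can fix $n$ so that the first term is less than $\varepsilon$. We then fix $M$ so that the second term is less than $\varepsilon$.

*Step 2: Riemann sum.* Substitute $y=x-z/n$ and use $H=A_1\Delta^rG$ in the second factor of (4). This gives

$$F(x)=\int_B\frac{n^r}c\,f(y)\,H(t)\;(\Delta^rG)\big(s+t+n(a-b)\cdot(x-y)\big)\,d\theta,$$

where $\theta=(y,a,b,s,t)$ ranges over the compact box $B=Y\times Q\times Q\times[0,1]\times[-M,M]$. Call the integrand $g_\theta(x)$. Each $g_\theta$ belongs to $\Sigma(G)$, because $\Delta^rG$ is a linear combination of shifts of $G$.

Since $G\in C^m(\mathbb R)$, the derivatives $D^\alpha g_\theta(x)$, $|\alpha|\le m$, are jointly continuous in $(x,\theta)$. Hence $D^\alpha F=\int_BD^\alpha g_\theta\,d\theta$. By uniform continuity on $K\times B$, we can cut $B$ into finitely many boxes $B_j$, with points $\theta_j\in B_j$, such that $\|g_\theta-g_{\theta_j}\|_{m,K}\le\varepsilon/\lambda(B)$ for all $\theta\in B_j$. Then

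$$g\equiv\sum_j\lambda(B_j)\,g_{\theta_j}\in\Sigma(G)$$

satisfies $\|F-g\|_{m,K}\le\varepsilon$, and therefore $\|f-g\|_{m,K}<3\varepsilon$. □

**Proof of Corollary 3.4.** For $u\in C^1(\mathbb R)$ we have $\Delta u=A_1Du$. Hence $\Delta^lG=A_1^lD^lG$, which is integrable by (2). This function belongs to $C^l(\mathbb R)$, and its $l$th derivative $\Delta^lD^lG$ is not identically zero, by (3). So Theorem 3.1 applies to $\Delta^lG$, and $\Sigma(\Delta^lG)\subset\Sigma(G)$. □

**Proof of Corollary 3.5.** Let $N$ be the number of multi-indices with $|\alpha|\le m$. If $K$ is compact, $\mu(U)<\infty$, and $\mu(U\setminus K)=0$, then

$$\|u\|_{m,p,U,\mu}\le\big(N\mu(U)\big)^{1/p}\,\|u\|_{m,K}\qquad\text{for all }u\in C^m(\mathbb R^r).$$

In this situation every network has finite Sobolev norm, and by Corollary 3.4 every function in $C^m(\mathbb R^r)$ is a limit of networks in that norm.

For (a), take $U=\mathbb R^r$ and let $K$ be the support of $\mu$. For (b), take $\mu=\lambda$, $U=U_k$, and $K=\overline{U_k}$, and note that the distance from $f$ to $g$ is at most $\|f-g\|_{m,p,U_k,\lambda}+2^{-k}$ for every $k$. For (c), take $\mu=\lambda$ and $K=\overline U$. The closure of $\Sigma(G)$ in $W_p^m(U)$ then contains the restrictions of all compactly supported $C^\infty$ functions, and these are dense by hypothesis. □
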